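# Necessary and Sufficient Conditions and Limit Laws for Subsampled Generalized Linear Models under Unbounded Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inverse probability weighted subsampling estimator in generalized linear models (GLMs), for i.i.d. data of fixed dimension sampled with replacement. First, let the sampling probabilities be data dependent and of the same order as the uniform ones. For a class of links covering the standard models, a nondegenerate root-$n$ normal limit forces finite Fisher information and an explicit tail condition. These two conditions are also sufficient when the conditional variance of the score stabilizes. Second, for convex losses with finite expected Hessian and finite, stabilizing score variance, we give an exact criterion for the usual normal approximation under probabilities that may be far from uniform. Third, for convex losses with a locally integrable score, suitable probabilities and a large enough full sample, we characterize convergence in law under every scalar normalization. This last result allows infinite Fisher information.

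**Keywords:** generalized linear models; subsampling; heavy-tailed covariates; nonnatural links; necessary and sufficient conditions

## 1. Introduction

A regression model is often fitted to a weighted subsample when the full data set is too large to process. Inference then rests on a normal approximation. Large data sets frequently contain heavy-tailed covariates, so it matters exactly when this approximation is valid.

Refs. [2,3] derive optimal sampling probabilities and conditional limit theorems for GLMs, and Ref. [4] gives unconditional results under measurement constraints. Ref. [5] treats convex losses and any limiting sampling fraction, assuming fourth moments of the score near the parameter and a square-integrable Hessian. More recently, Ref. [6] handles Poisson subsampling with rare features, under fourth moments of the other covariates. Ref. [7] develops a second-order theory for smooth convex losses on a fixed population.

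Teng, Tian, Zhang and Fu [1] consider unbounded covariates and nonnatural links. Their Theorem 5 states unconditional normality for $n$ draws from $N$ observations. It assumes $n/N\to0$, probabilities of order $1/N$, a fourth-moment condition on the score and a second-moment condition on the Hessian. All these works give sufficient conditions only.

This paper makes three contributions.

1. For probabilities of order $1/N$ with stabilizing variance, two conditions on the covariate law are necessary and sufficient for root-$n$ normality (Theorem 4). The link must satisfy (L.1) and (L.2) below, the loss need not be convex, and any $n\le N$ is allowed.
2. For convex losses with finite expected Hessian and finite, stabilizing score variance, we find the exact criterion under general probabilities (Theorem 5). It shows that enlarging the full data set can invalidate the usual normal approximation.
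3. For convex losses, suitable probabilities and large enough $N$, a first moment of the score near the parameter gives a complete limit theory under scalar normalizations (Theorems 1 and 2). The requirement on $N$ is sharp in an example.

Several ingredients have precedents. Without subsampling, Refs. [8,9] give sufficient conditions for normality and for $L_2$ differentiability of GLMs. Ref. [10] shows the role of the covariate mass near the decision boundary in logistic regression. Our convexity arguments follow [11]. Expanding the population gradient at the estimator goes back to Huber [12], and Theorem 2 is modelled on the limit theory for quantiles and $L_1$ regression [13,14]. Hellinger distances and VC classes are used for exponential families with arbitrary designs in [15].

Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A.

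## 2. Preliminaries

### 2.1. Subsampling M-Estimation

Let $Z_i=(X_i,Y_i)$, $i\le N$, be i.i.d. copies of $Z=(X,Y)\in\mathbb R^p\times\mathbb R$. The law of $Z$ is fixed, and $X$ is not concentrated on a proper linear subspace. Limits are taken as $n\to\infty$ through all integers, with $N=N_n\ge n$.

The $\sigma$-algebra $\mathcal F_N$ contains the data and any auxiliary randomness, such as a pilot sample. The probabilities $\pi_i>0$ are $\mathcal F_N$-measurable and sum to one. Given $\mathcal F_N$, indices $i_1,\dots,i_n$ are drawn independently from $\pi$. Put
$$w_i=N\pi_i,\qquad P_Nf=\frac1N\sum_{i=1}^Nf(Z_i),\qquad S_nf=\sum_{k=1}^n\frac{f(Z_{i_k})}{w_{i_k}},$$
so that $E(S_nf\mid\mathcal F_N)=nP_Nf$.

For a loss $\ell(y,t)$, the full-data estimator $\tilde\beta_N$ minimizes $L_N(\beta)=P_N\ell(Y,\beta^TX)$. The subsampling estimator $\hat\beta_n$ minimizes $S_n\ell(Y,\beta^TX)$. Both are measurable choices of global minimizers over $\mathbb R^p$. The proofs show that they exist with probability tending to one wherever they are used.

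### 2.2. Generalized Linear Models

Consider a nondegenerate exponential family with densities $\exp\{y\theta-b(\theta)\}$. Let $\psi$ be a $C^2$ map from $\mathbb R$ into the interior of its natural parameter space, with $\psi'$ nowhere zero. Write $P_t$ for the law with parameter $\psi(t)$, and set
$$\ell(y,t)=b(\psi(t))-y\psi(t),\qquad \varphi(t)=\psi'(t)^2b''(\psi(t)),\qquad \eta=\beta_0^TX .$$
In a *GLM*, $Y$ has law $P_\eta$ given $X$. In a *quasi-GLM*, we only require a nondegenerate conditional law with mean $b'(\psi(\eta))$. The loss is called *convex* if $\ell(Y,\cdot)$ is almost surely convex.

Let $\Delta(y,t,s)=\ell(y,t+s)-\ell(y,t)$. The score is $g_\beta=-\partial_t\ell(Y,\beta^TX)X$, and $g=g_{\beta_0}$ satisfies $E(g\mid X)=0$. Define
$$J=E\{\varphi(\eta)XX^T\},\qquad \Sigma=E(gg^T),\qquad V_N=\frac1N\sum_{i=1}^N\frac{g(Z_i)g(Z_i)^T}{w_i}.$$
The first two matrices need not be finite. In a GLM both equal the Fisher information.

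Each result uses some of the following conditions.

- **(P.1)** There is a fixed measurable $v>0$ with $P\{w_i\ge v(Z_i)\text{ for all }i\}\to1$.
- **(P.2)** There are constants with $0<c_0\le w_i\le C_0$ for all $i$ and $n$.
- **(P.3)** There are deterministic matrices $\bar V_n$ with $V_N-\bar V_n\to0$ in probability.

Since the $w_i$ average to one, (P.1) implies $Ev\le1$. If $\pi_i\propto u(Z_i)$ for a fixed $u>0$ with $Eu<\infty$ and $E(\|g\|^2/u)<\infty$, the law of large numbers gives (P.1), with $v=u/(2Eu)$, and (P.3).

## 3. Main Results

### 3.1. Subsampling M-Estimation under a First Moment

Fix $r>0$. Let $F=\sup_{\|\delta\|\le r}\|g_{\beta_0+\delta}\|$, and let $R(\delta)=E\Delta(Y,\eta,\delta^TX)$ be the excess risk on $\|\delta\|\le r$.

**Theorem 1.** *Consider a quasi-GLM with convex loss. Assume (P.1) with $E(F^2/v)<\infty$.*

*(i) The estimator $\hat\beta_n$ is consistent. Conditionally on $\mathcal F_N$, in probability,*
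$$\sqrt n\,V_N^{-1/2}\nabla L_N(\hat\beta_n)\xrightarrow{d}N(0,I_p).$$

*(ii) Suppose also that $V_N$ converges in probability to a constant matrix $V$, and that*
$$E\min\{\sqrt n\,F,\ nF^2/N\}\to0. \tag{1}$$
*Then $V$ is positive definite, and*
$$\sqrt n\,\nabla R(\hat\beta_n-\beta_0)\xrightarrow{d}W\sim N(0,V). \tag{2}$$

Whenever $EF<\infty$, the rule $\pi_i\propto1+F(Z_i)$ meets the sampling assumptions, and (1) holds if $N$ grows fast enough. In logistic regression $F\le\|X\|$, so one can use $\pi_i\propto1+\|X_i\|$ as soon as $E\|X\|<\infty$.

To describe the estimator itself, define $R^*(z)=\sup_{\|\delta\|\le r}\{z^T\delta-R(\delta)\}$.

**Theorem 2.** *Assume the conditions of Theorem 1(ii), and let $a_n>0$ be any sequence. Then $a_n(\hat\beta_n-\beta_0)$ converges in distribution if and only if*
$$\Gamma(z)=\lim_{n\to\infty}a_n\sqrt n\,R^*(z/\sqrt n)$$
*exists and is finite for every $z\in\mathbb R^p$. The limit law is then that of $\nabla\Gamma(W)$.*

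*If this law is not the point mass at zero, then $\Gamma$ is convex and positively homogeneous of some degree $q\ge2$, and $a_n=n^{(q-1)/2+o(1)}$. The limit is a centered normal law exactly when $\Gamma$ is a quadratic form.*

**Example 1.** Take logistic regression with $\beta_0=0$, spherical $t_\alpha$ covariates and $\pi_i\propto\|X_i\|$. These probabilities are proportional to $\|g(Z_i)\|$, which is the L-optimal rule of [2,5] evaluated at $\beta_0$. The Fisher information is infinite for $\alpha\le2$.

- (a) If $\alpha=2$ and $n\log N=o(N)$, then $\sqrt n(\log n)\hat\beta_n$ has a nondegenerate normal limit.
- (b) If $1<\alpha<2$ and $n=o(N^{2-2/\alpha})$, then for some $c>0$,
$$n^{1/(2\alpha-2)}\hat\beta_n\xrightarrow{d}c\|W\|^{(2-\alpha)/(\alpha-1)}W.$$
- (c) If $p=1$ and $1<\alpha<2$, then (2) holds if and only if $n=o(N^{2-2/\alpha})$.

### 3.2. Conditional Asymptotics of Subsampled GLMs

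We now drop convexity. Write $\langle t\rangle=1+|t|$. The squared Hellinger distance between $P_t$ and $P_{t+s}$ is
$$H(t,s)=1-E_te^{-\Delta(Y,t,s)/2}.$$
Put $\bar H(t,s)=\max\{H(t,s),H(t,-s)\}$. The next two conditions concern only the family and the link.

- **(L.1)** There are a constant $C$ and a bounded $\kappa\ge0$, with $\kappa(t)\to0$ as $|t|\to\infty$, such that
$$\bar H(t,s)\le C\varphi(t)s^2+\kappa(t)(s/\langle t\rangle)^3\qquad(0\le s\le\langle t\rangle/2).$$
- **(L.2)** If $\varphi(t_j)\to0$, then $\inf_s\Delta(Y,t_j,s)\to0$ and $\Delta(Y,t_j,-2t_j)\to\infty$ in $P_{t_j}$-probability.

**Proposition 1.** *Conditions (L.1) and (L.2) hold whenever $\varphi$ is bounded above and away from zero. They also hold for binary regression with the logit, probit, complementary log-log or cauchit link, and for Poisson and negative binomial regression (known size) with the log link.*

The first case corresponds to condition (A.3) of [1]. It includes Gaussian linear regression and gamma regression with the log link.

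The conditions on the design are as follows, with $U=\|X\|/(1+|\beta_0^TX|)$.

- **(D.1)** $E\{\varphi(\eta)\|X\|^2\}<\infty$.
- **(D.2)** $u^2P(U>u)\to0$ as $u\to\infty$.

**Theorem 3.** *Consider a GLM.*

*(i) If $w_i\ge c_0>0$ for all $i$, then $\hat\beta_n$ and $\tilde\beta_N$ converge to $\beta_0$ in probability. No moment of $X$ is needed.*

*(ii) Assume (L.1), (L.2), (P.2), (D.1) and (D.2). Conditionally on $\mathcal F_N$, in probability,*
$$\sqrt n\,V_N^{-1/2}J(\hat\beta_n-\tilde\beta_N)\xrightarrow{d}N(0,I_p).$$

### 3.3. Unconditional Asymptotics of Subsampled GLMs

Call $\hat\beta_n$ *root-$n$ normal* if $A_n\sqrt n(\hat\beta_n-\beta_0)\xrightarrow{d}N(0,I_p)$ for some deterministic matrices with $\sup_n(\|A_n\|+\|A_n^{-1}\|)<\infty$. The limiting covariance is not prescribed. Under the assumptions below, a special case is the usual approximation
$$\sqrt n\,\Big(V_N+\frac nN\Sigma\Big)^{-1/2}J(\hat\beta_n-\beta_0)\xrightarrow{d}N(0,I_p). \tag{3}$$

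**Theorem 4.** *Consider a GLM satisfying (L.1) and (L.2), with probabilities satisfying (P.2).*

*(i) If $\hat\beta_n$ is root-$n$ normal, then (D.1) and (D.2) hold.*

*(ii) If (D.1) and (D.2) hold, then*
$$\sqrt n(\hat\beta_n-\beta_0)=J^{-1}n^{-1/2}S_ng+o_P(1). \tag{4}$$
*If (P.3) also holds, then so does (3), and $\hat\beta_n$ is root-$n$ normal.*

*In particular, let $\pi_i\propto u(Z_i)$ for a fixed $u$ bounded above and away from zero. Then root-$n$ normality is equivalent to (D.1) and (D.2).*

To compare with [1, Theorem 5], note that the normalizing matrix there equals $-\sqrt n\{EV_N+(n-1)J/N\}^{-1/2}J$. We read its condition on the probabilities as (P.2), and its condition (C.7) implies (P.3). Under (D.1) and (P.2), $V_N$ is uniformly integrable, so (P.3) gives $V_N-EV_N\to0$. Its conclusion is therefore (3). Theorem 4 removes the restriction $n/N\to0$ and replaces the moment assumptions by conditions that cannot be weakened.

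**Example 2.** Consider logit or probit regression.

- (a) Let $X$ be centered multivariate $t_\alpha$, with $p\ge2$ and $\beta_0\ne0$. Then (D.1) and (D.2) both hold exactly when $\alpha>1$. A fourth moment of $X$ would require $\alpha>4$.
- (b) Let $X=(1,T,\dots,T^d)^T$, and let the polynomial $\eta$ have degree $k\ge1$. If $k=d$, the conditions hold whatever the tails of $T$. If $k<d$, they hold exactly when $u^{2(d-k)}P(|T|>u)\to0$.

In (b), the score at $\beta_0$ has finite moments of every order. Such moments alone therefore cannot guarantee normality.

Optimal probabilities usually violate (P.2). For them the criterion involves the sampling rule and both sample sizes. Define
$$D_h(Z)=\Delta(Y,\eta,h^TX/\sqrt n)+h^Tg/\sqrt n .$$

**Theorem 5.** *Consider a quasi-GLM with convex loss and finite $J$ and $\Sigma$. Assume (P.1) with $E(\|g\|^2/v)<\infty$, and (P.3). Then (3), (4) and the following condition are equivalent: for every $h\in\mathbb R^p$ and every sequence $K_n\to\infty$,*
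$$\frac nN\sum_{i:\,\|X_i\|>K_n}\min\{w_i,\ D_h(Z_i)\}\xrightarrow{P}0. \tag{5}$$

**Example 3.** Consider logistic regression.

- (a) If $E(\|X\|^2/\langle\eta\rangle)<\infty$, then $J$ is finite and (5) holds for every sampling rule. This covers Example 2(a) with $\alpha>1$.
- (b) Let $X=(1,T,T^2)^T$ and $\eta=T$, where $P(T>u)=u^{-\alpha}$ for $u\ge1$ and $2<\alpha\le3$. Under uniform sampling, (3) holds for all $N\ge n$. Under $\pi_i\propto\|X_i\|$, it holds if and only if $N=o(n^{\alpha/2})$.

## 4. Conclusions and Future Work

For the links considered here and near-uniform probabilities with stabilizing variance, (D.1) and (D.2) decide whether the subsampling estimator is root-$n$ normal. For convex losses and more general probabilities, the answer can depend on $N$. Suitable probabilities also give explicit limit laws when the information is infinite.

We have not treated growing dimension, general matrix normalizations under infinite information, or nonconvex losses outside the likelihood setting of Theorems 3 and 4. The limit law at the boundary $n\asymp N^{2-2/\alpha}$ in Example 1 also remains to be found.

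## Appendix A. Technical Details

Constants $c,C$ may change from line to line. We use four published facts.

- **(F1)** Finite convex functions on an open convex set that converge pointwise also converge locally uniformly. The same holds in probability for a deterministic limit. A pointwise bounded sequence has a convergent subsequence. See [17, Theorems 10.8 and 10.9] and [11].
- **(F2)** Weak convergence to an absolutely continuous law on $\mathbb R^p$ is uniform over convex Borel sets [18].
- **(F3)** Let $W$ have a density and let $\Gamma_1,\Gamma_2$ be finite convex functions. If $\nabla\Gamma_1(W)$ and $\nabla\Gamma_2(W)$ have the same law, they are almost surely equal [16].
- **(F4)** For i.i.d. observations and a pointwise measurable VC-subgraph class with envelope $\bar f$, we have $E\sup_f|\sum_{k\le n}(f(Z_k)-Ef)|\le C(nE\bar f^2)^{1/2}$. The constant depends only on the VC index [19, Theorems 2.6.7 and 2.14.1].

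Throughout, write
$$G_n=n^{-1/2}S_ng,\qquad\gamma_n=\sqrt nP_Ng,\qquad\xi_n=G_n-\gamma_n .$$
The vector $\hat h=\sqrt n(\hat\beta_n-\beta_0)$ minimizes
$$M_n(h)=S_n\Delta(Y,\eta,h^TX/\sqrt n)=-h^TG_n+S_nD_h.$$

### A.1. Sampling Lemmas

**Lemma A1.** *Let $f_\delta(z)=k(z,\delta^Tx)$, where each $k(z,\cdot)$ is continuous and has intervals as sublevel sets. Let $\delta$ range over a set on which $|f_\delta|\le\bar f$. Then, with $C$ depending only on $p$,*
$$E\Big(\sup_\delta|S_nf_\delta-nP_Nf_\delta|\,\Big|\,\mathcal F_N\Big)\le C\Big(\frac nN\sum_i\frac{\bar f(Z_i)^2}{w_i}\Big)^{1/2},$$
$$E\sup_\delta|P_Nf_\delta-Ef_\delta|\le C(E\bar f^2/N)^{1/2}.$$

**Proof.** For fixed $(z,u)$, whether $f_\delta(z)\le u$ depends only on the position of $\delta$ relative to at most two hyperplanes. Hence $m$ pairs $(z,u)$ yield at most $C_pm^p$ patterns, and the VC index is bounded in terms of $p$. The same applies to the functions $i\mapsto f_\delta(Z_i)/w_i$. Continuity gives pointwise measurability. Now apply (F4), conditionally and unconditionally. ∎

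**Lemma A2.** *Under (P.1), $n^{-1}S_nf\to Ef$ in probability for every integrable $f$. Suppose also that $E\|g\|<\infty$, and let $J_K=E\{\varphi(\eta)XX^T;\|X\|\le K\}$. Uniformly for bounded $h$,*
$$S_n[D_h1_{\|X\|\le K}]=\tfrac12h^TJ_Kh+o_P(1),\qquad S_n[h^T\nabla_hD_h\,1_{\|X\|\le K}]=h^TJ_Kh+o_P(1).$$

**Proof.** Let $f_L=f1\{|f|\le L,\ v\ge1/L\}$. On the event in (P.1), $n^{-1}S_nf_L$ has conditional mean $P_Nf_L$ and conditional variance at most $L^3/n$. Also $E\,n^{-1}S_n|f-f_L|=E|f-f_L|\to0$ as $L\to\infty$. This proves the first claim.

For the expansions, $\partial_t^2\ell=(b\circ\psi)''-y\psi''$ has conditional mean $\varphi(\eta)$ at $t=\eta$. On $\|X\|\le K$, the Taylor remainders are uniformly $o(n^{-1})\|X\|^2(1+|Y|)$. On the same set, $\|X\|^2(1+|Y|)\le C_K(1+\|g\|)$, which is integrable. Apply the first claim. ∎

**Lemma A3.** *Assume (P.1) with $E(\|g\|^2/v)<\infty$.*

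*(i) With probability tending to one, the eigenvalues of $V_N$ lie in a fixed compact subset of $(0,\infty)$. With $\mathcal G_n=\mathcal F_N$,*
$$\sup_{A\text{ convex}}|P(G_n\in A\mid\mathcal G_n)-N(\gamma_n,V_N)(A)|\xrightarrow{P}0. \tag{A1}$$

*(ii) Suppose that $\Sigma$ is finite and that $P(X\in B_n)\to0$ for deterministic sets $B_n$. Then (A1) also holds when $\mathcal G_n$ is generated by $\mathcal F_N$ and the positions and indices of the draws with covariate in $B_n$.*

*(iii) If $\Sigma$ is finite and (P.3) holds, then $(V_N+n\Sigma/N)^{-1/2}G_n\xrightarrow{d}N(0,I_p)$.*

**Proof.** We work on the event in (P.1). The Cauchy–Schwarz inequality gives $E\|g\|<\infty$.

(i) We have $\operatorname{tr}V_N\le P_N(\|g\|^2/v)$ and $e^TV_Ne\ge(P_N|e^Tg|)^2$. The last quantity converges to $(E|e^Tg|)^2>0$, uniformly over unit vectors $e$. The conditional covariance of $\xi_n$ is $V_N-(P_Ng)(P_Ng)^T=V_N+o_P(1)$. The Lindeberg sum of the uncentered terms is at most
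$$P_N[(\|g\|^2/v)1\{\|g\|>\varepsilon\sqrt n\,v\}],$$
whose mean tends to zero. Pass to almost surely convergent subsequences, and apply the Lindeberg–Feller theorem and (F2).

(ii) Now $\gamma_n=O_P(1)$. The variable $n^{-1/2}S_n(g1_{B_n})$ has conditional mean $\sqrt nP_N(g1_{B_n})$. Since $E(g\mid X)=0$, this mean has second moment at most $E(\|g\|^2;B_n)\to0$. The conditional variance is at most $P_N(\|g\|^21_{B_n}/v)=o_P(1)$. So the draws in $B_n$ contribute $o_P(1)$.

Let $q_n$ be the $\pi$-mass outside $B_n$, and let $n'$ be the number of draws there. Then $q_n\ge Ev-o_P(1)$, so $n'/(nq_n)\to1$. Given $\mathcal G_n$, these $n'$ draws are i.i.d. with probabilities $\pi_i/q_n$. Their contribution has mean $\gamma_n+o_P(1)$ and covariance $V_N+o_P(1)$. The Lindeberg bound changes only by the factor $n'/(nq_n)$, so we conclude as in (i).

(iii) By (i) and (P.3), $Ee^{iu^TG_n}=e^{-u^T\bar V_nu/2}Ee^{iu^T\gamma_n}+o(1)$. Apply the ordinary central limit theorem to $\gamma_n$, along subsequences on which $\bar V_n$ and $n/N$ converge. ∎

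### A.2. Proofs for Convex Losses

**Proof of Theorem 1.** The Cauchy–Schwarz inequality gives $EF<\infty$. Thus $R$ is finite, and $\nabla R(\delta)=-Eg_{\beta_0+\delta}$ for $\|\delta\|<r$.

The conditional mean of $\Delta(Y,\eta,s)$ is a Bregman divergence of $b$. It is nonnegative, and it is at least $cs^2$ for bounded $(\eta,s)$. Choose $K$ with $E(XX^T;\|X\|\le K)$ positive definite. Then
$$R(\delta)\ge c\|\delta\|^2\qquad(\|\delta\|\le r). \tag{A2}$$
Lemma A2, (F1) and convexity now give existence and consistency of $\hat\beta_n$.

Put $\xi_n(\beta)=n^{-1/2}(S_ng_\beta-nP_Ng_\beta)$ and $F_\varepsilon=\sup_{\|\beta-\beta_0\|\le\varepsilon}\|g_\beta-g\|$. Each coordinate of $g_\beta-g$ is monotone in $\beta^TX$. On the event in (P.1), Lemma A1 gives
$$E\Big(\sup_{\|\beta-\beta_0\|\le\varepsilon}\|\xi_n(\beta)-\xi_n\|\,\Big|\,\mathcal F_N\Big)\le C\{P_N(F_\varepsilon^2/v)\}^{1/2}.$$
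By dominated convergence, $E(F_\varepsilon^2/v)\to0$ as $\varepsilon\to0$. Since $S_ng_{\hat\beta_n}=0$, we obtain
$$\sqrt n\,\nabla L_N(\hat\beta_n)=\xi_n(\hat\beta_n)=\xi_n+o_P(1). \tag{A3}$$
Lemma A3(i) proves (i).

For (ii), split $g_\beta$ according to whether $F\le u=N/\sqrt n$. By Lemma A1,
$$\sqrt n\,E\sup_{\|\beta-\beta_0\|\le r}\|P_Ng_\beta-Eg_\beta\|\le C\Big\{\frac nNE(F^2;F\le u)\Big\}^{1/2}+2\sqrt n\,E(F;F>u).$$
The right side tends to zero by (1). Combining this with (A3) and Lemma A3(i) proves (ii). ∎

**Proof of Theorem 2.** Set
$$\Gamma_n(z)=a_n\sqrt nR^*(z/\sqrt n),\qquad W_n=\sqrt n\nabla R(\hat\beta_n-\beta_0),\qquad \zeta_n=a_n(\hat\beta_n-\beta_0).$$
Each $\Gamma_n$ is convex and nonnegative, with $\Gamma_n(0)=0$. With probability tending to one, convex duality gives $\zeta_n\in\partial\Gamma_n(W_n)$. Also $W_n\xrightarrow{d}W$.

Suppose that $\Gamma_n\to\Gamma$ pointwise. By (F1) the convergence is locally uniform, so the subgradients are locally bounded and $(W_n,\zeta_n)$ is tight. Passing to the limit in the subgradient inequality shows that every joint limit satisfies $\zeta\in\partial\Gamma(W)$. A convex function is differentiable almost everywhere, so $\zeta=\nabla\Gamma(W)$.

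Conversely, suppose that $\zeta_n$ converges in law. Since $0\le\Gamma_n(W_n)\le W_n^T\zeta_n$, the sequence $\Gamma_n(W_n)$ is tight. For fixed $z$, convexity gives $\Gamma_n\ge\Gamma_n(z)$ on some half-space whose boundary contains $z$. By (F2), the probability that $W_n$ lies in this half-space stays away from zero. Hence $\Gamma_n(z)$ is bounded.

By (F1), every subsequence of $\Gamma_n$ has a convergent further subsequence. For each limit $\Gamma$, the first part shows that $\nabla\Gamma(W)$ has the limit law of $\zeta_n$. By (F3) and $\Gamma(0)=0$, all these limits coincide. So $\Gamma_n$ converges.

Now suppose $\Gamma(z_0)>0$ for some $z_0$. For real $t\ge1$, put $c(t)=a_n\sqrt n$ with $n=\lfloor t^2\rfloor$. Local uniform convergence gives $c(t)R^*(z/t)\to\Gamma(z)$. Comparing $t$ with $t/\lambda$ yields
$$\frac{c(t)}{c(t/\lambda)}\to\chi(\lambda):=\frac{\Gamma(\lambda z_0)}{\Gamma(z_0)},\qquad\Gamma(\lambda z)=\chi(\lambda)\Gamma(z).$$
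The function $\chi$ is continuous and multiplicative, so $\chi(\lambda)=\lambda^q$. Thus $c$ is regularly varying with index $q$, which gives the order of $a_n$. By (A2), $R^*(z)\le C\|z\|^2$, so $q\ge2$.

Finally, every centered normal law is the law of $BW$ for some symmetric positive semidefinite $B$. By (F3), this law arises exactly when $\Gamma(z)=z^TBz/2$. ∎

**Proof of Theorem 5.** Let $T_K(h)=S_n[D_h1_{\|X\|>K}]$. This function is convex and nonnegative, and it vanishes at zero.

*Reformulating (5).* Given $\mathcal F_N$, $T_{K_n}(h)$ is a sum of $n$ i.i.d. nonnegative terms $x_k$. The quantity $t_n$ in (5) equals $nE\{\min(1,x_1)\mid\mathcal F_N\}$. Since $\frac12\min(1,x)\le1-e^{-x}\le\min(1,x)$,
$$1-t_n\le E(e^{-T_{K_n}(h)}\mid\mathcal F_N)\le e^{-t_n/2}.$$
So (5) is equivalent to $T_{K_n}(h)\xrightarrow{P}0$ for every $h$ and every $K_n\to\infty$.

*Tightness.* Choose $K$ with $J_K$ positive definite. By Lemma A2, $M_n(h)\ge-h^TG_n+\frac12h^TJ_Kh-o_P(1)$ on each fixed sphere. As $G_n=O_P(1)$, convexity shows that $\hat h$ exists with probability tending to one and is $O_P(1)$.

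*(5) implies (4), and (4) implies (3).* Let $K_n\to\infty$ slowly in Lemma A2. Then $S_nD_h\to\frac12h^TJh$ in probability, and the convergence is locally uniform by (F1). This gives (4). Lemma A3(iii) then gives (3).

*(3) implies (4).* Convexity gives $h^T\nabla_hD_h\ge D_h$. The first-order condition and Lemma A2 therefore yield, for each fixed $K$,
$$\hat h^TG_n\ge\hat h^TJ_K\hat h+T_K(\hat h)-o_P(1). \tag{A4}$$
Write $h^0=J^{-1}G_n$ and $\|h\|_J^2=h^TJh$. Letting $K\to\infty$ gives
$$\|h^0-\hat h\|_J^2\le\|h^0\|_J^2-\|\hat h\|_J^2+o_P(1).$$
Along subsequences on which $\bar V_n$ and $n/N$ converge, (3) makes the limit laws of $\hat h$ and $h^0$ equal. The bounded variable $\arctan\|h^0\|_J^2-\arctan\|\hat h\|_J^2$ is at least $-o_P(1)$, and its mean tends to zero. It therefore tends to zero in probability. By tightness, (4) follows.

*(4) implies (5).* By (4) and (A4), $T_K(\hat h)\le\hat h^T(J-J_K)\hat h+o_P(1)$. Since $T_K$ decreases in $K$, we get $T_{K_n}(\hat h)=o_P(1)$ for every $K_n\to\infty$.

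Fix $h$ and $\varepsilon>0$, and let $E_n=\{T_{K_n}(h)>\varepsilon\}$. On $E_n$ the gradient $\nabla T_{K_n}(h)$ is nonzero. If $e$ is its direction, then $T_{K_n}>\varepsilon$ on $\{x:e^T(x-h)\ge0\}$. By (4),
$$P\{E_n,\ e^T(h^0-h)\ge1\}\to0.$$
Apply Lemma A3(ii) with $B_n=\{\|x\|>K_n\}$. Both $E_n$ and $e$ are $\mathcal G_n$-measurable. For each $a$, the last probability is therefore at least $c_aP(E_n,\|\gamma_n\|\le a)-o(1)$, with $c_a>0$. Since $\gamma_n$ is tight, $P(E_n)\to0$. ∎

### A.3. Proofs for General Links

With $\theta=\psi(t)$ and $\theta'=\psi(t+s)$,
$$1-H(t,s)=\exp\Big\{b\Big(\frac{\theta+\theta'}2\Big)-\frac{b(\theta)+b(\theta')}2\Big\}.$$
Thus $H(t,s)$ increases as $s$ moves away from zero on either side. Also $H(t,s)/s^2\to\varphi(t)/8$ as $s\to0$, and $H(t,s)\asymp s^2$ on compact sets. Truncating $X$ as for (A2), and using monotonicity along rays, gives
$$EH(\eta,\delta^TX)\ge c\min(1,\|\delta\|^2). \tag{A5}$$
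The function $\Delta(y,t,\cdot)$ has intervals as sublevel sets, because it is convex in $\theta'$ and $\psi$ is monotone. Define
$$m_\delta=\min\{2,\Delta(Y,\eta,\delta^TX)\},\qquad\mathcal E_A(\varepsilon)=E\{\bar H(\eta,\varepsilon\|X\|);X\in A\},\qquad\mathcal E=\mathcal E_{\mathbb R^p}.$$

**Lemma A4.** *In a GLM,*
$$2H(\eta,\delta^TX)\le E(m_\delta\mid X)\le10H(\eta,\delta^TX),\qquad E\Big(\sup_{\|\delta\|\le\varepsilon}m_\delta^2\,\Big|\,X\Big)\le C\bar H(\eta,\varepsilon\|X\|).$$
*If $w_i\ge c_0$ for all $i$, then*
$$E\sup_{\|\delta\|\le\varepsilon}|S_n(m_\delta1_A)-nE(m_\delta1_A)|\le C\{n\mathcal E_A(\varepsilon)\}^{1/2}. \tag{A6}$$

**Proof.** The variable $x=1-e^{-\Delta/2}$ satisfies $E_tx=H$ and $E_tx^2=2H$. The inequalities $2x\le\min(2,\Delta)\le2x+4x^2$ give the first claim. Since $\min(1,|\Delta|)\le C|x|$, we also have $E_t\min(1,\Delta^2)\le CH$.

For the second claim, consider $s\in[0,s_1]$; negative $s$ is treated in the same way. For $\lambda\in[0,1]$, let $k(\lambda)$ be the log-likelihood ratio of $\psi(t)+\lambda\{\psi(t+s_1)-\psi(t)\}$ against $\psi(t)$. These are exactly the values taken by $-\Delta$. The function $k$ is concave and $k(0)=0$. Hence
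$$\sup_s\Delta=\max\{0,-k(1)\},\qquad k^*:=\sup_\lambda k(\lambda)\le2|k(1/2)|+|k(1)|.$$
So $\min(2,\sup_s\Delta)$ and $\min(1,k^*)$ have second moments at most $CH(t,s_1)$.

For $u\ge1$, the sets $\{y:k(\lambda)>u\}$ are half-lines pointing in the same direction, so they are nested. Therefore
$$P_t(k^*>u)=\sup_\lambda P_t\{k(\lambda)>u\}\le\frac{2H(t,s_1)}{(e^{u/2}-1)^2}.$$
Integrating against $2u\,du$ proves the second claim. Lemma A1 and $n\le N$ give (A6). ∎

**Proof of Theorem 3(i).** Let $\varepsilon\to\infty$ in (A6), using $\mathcal E\le1$. By (A5), uniformly over $\delta\in\mathbb R^p$,
$$S_n\Delta(Y,\eta,\delta^TX)\ge S_nm_\delta\ge cn\min(1,\|\delta\|^2)-O_P(\sqrt n).$$
The left side is continuous and vanishes at zero. This proves existence and consistency of $\hat\beta_n$.

For $\tilde\beta_N$, draw $N$ times uniformly from $N^3$ observations. No index is repeated with probability tending to one, and conditionally on this event the subsample is i.i.d. So results for $\hat\beta_n$ transfer to $\tilde\beta_N$. ∎

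For the next lemma, put $\tau(u)=u^2P(U>u)$ and
$$B_{n,a}=\{U>\sqrt n/(2a)\},\qquad T_{n,a}(h)=S_n[\Delta(Y,\eta,h^TX/\sqrt n)1_{B_{n,a}}].$$

**Lemma A5.** *Consider a GLM with (L.1), (P.2), (D.1) and $\sup\tau<\infty$. Then $\hat h=O_P(1)$, and for each $a>0$,*
$$\sup_{\|h\|\le a}\big|M_n(h)+h^TG_n-\tfrac12h^TJh-T_{n,a}(h)\big|\xrightarrow{P}0. \tag{A7}$$

**Proof.** Let $A=\{\|X\|>K,\ U\le1/(2\varepsilon)\}$, and apply (L.1) on $A$. Where $|\eta|\le L$, the cubic term is at most $C_L\varphi(\eta)\varepsilon^2\|X\|^2$. Elsewhere we use
$$E\{U^3;U\le1/(2\varepsilon)\}\le3\int_0^{1/(2\varepsilon)}\tau(u)\,du\le C/\varepsilon.$$
It follows that
$$\varepsilon^{-2}\mathcal E_A(\varepsilon)\le C_LE\{\varphi(\eta)\|X\|^2;\|X\|>K\}+C\sup_{|t|>L}\kappa(t). \tag{A8}$$
So the left side tends to zero as $K\to\infty$, uniformly in $\varepsilon$. Taking $K=0$ and adding $P\{U>1/(2\varepsilon)\}$ also gives $\mathcal E(\varepsilon)\le C\varepsilon^2$.

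By (A5) and (A6), the probability that $M_n\le0$ somewhere on $2^{j-1}<\|h\|\le\min(2^j,\sqrt n)$ is at most $C2^j/4^j$. Summing over large $j$ and using consistency gives $\hat h=O_P(1)$.

Now take $\varepsilon=a/\sqrt n$. For large $n$, the sets $\{\|X\|\le K\}$, $A$ and $B_{n,a}$ form a partition. Lemma A2 gives the expansion on the first set. Moreover, $J_K\to J$ and
$$E\|n^{-1/2}S_n(g1_{\|X\|>K})\|^2\le CE(\|g\|^2;\|X\|>K)\to0\qquad(K\to\infty).$$
By (P.2) and Lemma A4, the probability that some draw in $A$ has $\sup_{\|h\|\le a}\Delta\ge2$ is at most $Cn\mathcal E_A(\varepsilon)$. Off this event, $\Delta=m_{h/\sqrt n}$ for all draws in $A$. Lemma A4 also gives
$$E\sup_{\|\delta\|\le\varepsilon}|S_n(m_\delta1_A)|\le C\big[n\mathcal E_A(\varepsilon)+\{n\mathcal E_A(\varepsilon)\}^{1/2}\big].$$
By (A8), both bounds tend to zero as $K\to\infty$, uniformly in $n$. This proves (A7). ∎

**Proof of Theorems 4(ii) and 3(ii).** By (P.2) and (D.2), no draw lies in $B_{n,a}$ with probability tending to one. Lemma A5 then gives (4). Under (P.3), Lemma A3(iii) gives (3), and replacing $V_N$ by $\bar V_n$ gives root-$n$ normality.

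Transferring (4) to the full sample gives $\sqrt n(\tilde\beta_N-\beta_0)=J^{-1}\gamma_n+o_P(1)$. Hence $\sqrt nJ(\hat\beta_n-\tilde\beta_N)=\xi_n+o_P(1)$, and Lemma A3(i) applies. ∎

**Proof of Theorem 4(i).** We first prove (D.1) and $\sup\tau<\infty$. We then show that a failure of (D.2) adds mass of order $\rho^{p+1}$ to a ball of small radius $\rho$. Two smooth densities cannot differ in this way.

*Step 1: the information is finite.* Suppose that $d_n=n\mathcal E(n^{-1/2})$ is unbounded. Pass to record indices, so that $d_n=\max_{m\le n}d_m\to\infty$. Comparison with $m=\lfloor n/25\rfloor$ gives $n\mathcal E(5/\sqrt n)\le50d_n$.

For $X\ne0$, choose $e(X)=\pm X/\|X\|$ so that $H(\eta,e(X)^TX/\sqrt n)=\bar H(\eta,\|X\|/\sqrt n)$. Cover the unit sphere by finitely many caps $\{e:e^Tu_j\ge1/2\}$, with $\|u_j\|=1$. Along a further subsequence, the event that $e(X)$ lies in one fixed cap carries a fixed fraction of $\mathcal E(n^{-1/2})$.

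Let $O$ be the open unit ball centered at the corresponding point $4u_j$. For $h\in O$ and $e$ in the cap, $h^Te\ge1$. Monotonicity of $H$ gives $nEH(\eta,h^TX/\sqrt n)\ge cd_n$ on $O$. By Lemma A4,
$$\inf_OM_n\ge cd_n-O_P(\sqrt{d_n}).$$
Since $M_n(\hat h)\le0$, we get $P(\hat h\in O)\to0$. This contradicts root-$n$ normality.

Thus $d_n$ is bounded, and monotonicity gives $\mathcal E(\varepsilon)\le C\varepsilon^2$. Fatou's lemma yields (D.1).

*Step 2: $\tau$ is bounded.* For every $\varphi_0>0$, (D.1) implies
$$P\{U>u,\ \varphi(\eta)\ge\varphi_0\}\le P\{\varphi(\eta)\|X\|^2>\varphi_0u^2\}=o(u^{-2}). \tag{A9}$$
Since $H=\frac12E_t(1-e^{-\Delta/2})^2$, (L.2) provides $\varphi_0$ such that $H(t,-2t)\ge1/4$ whenever $\varphi(t)<\varphi_0$. Therefore
$$P\{U>u,\ \varphi(\eta)<\varphi_0\}\le4\mathcal E(2/u)\le Cu^{-2}.$$
So $\sup\tau<\infty$, and Lemma A5 applies.

*Step 3: the effect of exceptional observations.* A linear change of coordinates leaves $\eta$ unchanged and changes $U$ by bounded factors. We may therefore assume $J=I_p$. Suppose, for a contradiction, that $\lambda=\limsup_{u\to\infty}\tau(u)>0$.

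Fix $\rho\in(0,1)$. From now on, constants do not depend on $\rho$, although $o$-terms may. Call index $i$ *exceptional* if $X_i\in B_{n,2\rho}$, and a *wall* if $U_i>8\sqrt n/\rho$. Every wall is exceptional. Let $\nu$ be the number of distinct exceptional indices drawn. Given $\mathcal F_N$, any $j$ distinct indices are all drawn with probability at most $(C_0n/N)^j$. A union bound gives
$$P(\nu\ge j)\le(C\rho^2)^j. \tag{A10}$$

For fixed $a$, the number of draws in $B_{n,a}$ is $O_P(1)$. For each $\varepsilon>0$, with probability tending to one, all these draws satisfy
$$\inf_s\Delta(Y,\eta,s)>-\varepsilon,\qquad\Delta(Y,\eta,-2\eta)>1/\varepsilon. \tag{A11}$$
Indeed, by (A9) the expected number of them with $\varphi(\eta)\ge\varphi_0$ tends to zero. By (L.2), the expected number of violations among the others is arbitrarily small when $\varphi_0$ is small.

Write $T=T_{n,2\rho}$ and $Q(h)=-h^TG_n+\|h\|^2/2$. By (A11), uniformly in $h$, we have $T\ge-o_P(1)$ and $T_{n,a}\ge T-o_P(1)$ for $a\ge2\rho$. Apply (A7) once with $a=2\rho$, and once with $a$ large. Since $\hat h$ is tight, this yields
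$$Q(\hat h)+T(\hat h)\le\inf_{\|h\|\le2\rho}\{Q(h)+T(h)\}+o_P(1). \tag{A12}$$
Below, (A1) is used with $B_n=B_{n,2\rho}$, so that the exceptional draws are $\mathcal G_n$-measurable. Put
$$e_n(\rho)=P(\|\hat h\|\le\rho)-P(\|G_n\|\le\rho).$$

*Step 4: an upper bound on $|e_n(\rho)|$.* Let $\Pi$ project onto the orthogonal complement of the exceptional covariates drawn. The function $T$ is invariant under shifts in the range of $\Pi$. On $\{\|\hat h\|\le\rho\}$, set $x=\Pi(G_n-\hat h)$ and shift $\hat h$ by $x\min(1,\rho/\|x\|)$. This lowers $Q$ by at least $\frac12\min(\|x\|^2,\rho\|x\|)$. By (A12), $x=o_P(1)$ on this event, so $\|\Pi G_n\|\le\rho+o_P(1)$.

On $\{\nu=j\}$, the rank of $\Pi$ is at least $p-j$. By (A1) and (A10),
$$e_n(\rho)\le C\sum_{j=1}^{p-1}\rho^{2j}\rho^{p-j}+C\rho^{2p}+o(1)\le C\rho^{p+1}+o(1).$$

On $E_0=\{\nu=0,\ \|G_n\|\le\rho\}$, (A12) gives $\hat h=G_n+o_P(1)$. By (A1), thin shells around the sphere have negligible probability, and $P(\nu\ge1,\|G_n\|\le\rho)\le C\rho^{p+2}+o(1)$. Therefore
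$$P(E_0,\ \|\hat h\|\le\rho)\ge P(\|G_n\|\le\rho)-C\rho^{p+2}-o(1). \tag{A13}$$
Combining the two bounds, for every $\rho\in(0,1)$,
$$\limsup_n|e_n(\rho)|\le C\rho^{p+1}. \tag{A14}$$

*Step 5: a matching lower bound.* Suppose that $\nu=1$ and the exceptional index drawn is a wall. For this observation, put $e=-\operatorname{sign}(\eta)X/\|X\|$, with $\operatorname{sign}(0)=1$. Let $E_1$ be the event that this happens and that
$$G_n=ye+z,\qquad1\le y\le2,\qquad z\perp e,\qquad\|z\|\le\rho/4.$$

We claim that $\|\hat h\|\le\rho/2+o_P(1)$ on $E_1$. There, $T(h)$ depends only on $e^Th$. If $e^Th\ge\rho/4$, then $h^TX/\sqrt n$ has sign opposite to $\eta$ and modulus at least $2|\eta|$. Since $\Delta$ has intervals as sublevel sets, (A11) and (P.2) show that $T\to\infty$ in probability, uniformly on this half-space.

Write $\hat h=xe+z'$ with $z'\perp e$. We use three comparison points in (A12).

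- The point $h=0$ shows that $T(\hat h)$ is bounded above in probability. So $x<\rho/4$, outside an event of vanishing probability.
- The point $h=z$ gives $-yx\le o_P(1)$, so $x\ge-o_P(1)$.
- The point $h=xe+z$ then gives $z'=z+o_P(1)$.

This proves the claim.

Next we bound $P(E_1)$ from below. Let $q_n=P(U>8\sqrt n/\rho)$. Choose $u_j\to\infty$ with $\tau(u_j)\to\lambda$, and take $n=\lfloor\rho^2u_j^2/64\rfloor$. Along this subsequence, eventually $nq_n\ge\lambda\rho^2/128$.

The number $\omega$ of walls in the full data is $\mathrm{Bin}(N,q_n)$ and depends only on the covariates. Given $\mathcal F_N$, some wall is drawn with probability at least $1-e^{-c_0n\omega/N}$. Also,
$$E(\|\gamma_n\|^2\mid X_1,\dots,X_N)\le P_N\{\varphi(\eta)\|X\|^2\}\xrightarrow{P}p.$$
Chebyshev's inequality, applied conditionally on the covariates, gives
$$P(\text{a wall is drawn},\ \|\gamma_n\|^2\le4p)\ge\tfrac12E(1-e^{-c_0n\omega/N})-o(1).$$
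Since $c_0n/N\le1$, we have $Ee^{-c_0n\omega/N}\le e^{-c_0nq_n/2}$. So the right side is at least $c\rho^2-o(1)$. By (A10), excluding $\nu\ge2$ costs at most $C\rho^4$.

When $\|\gamma_n\|^2\le4p$, the cylinder in the definition of $E_1$ has $N(\gamma_n,V_N)$-measure at least $c\rho^{p-1}$, with probability tending to one. By (A1), $P(E_1)\ge c\rho^{p+1}-o(1)$ for small $\rho$. The events $E_0$ and $E_1$ are disjoint. Using (A13), along the subsequence,
$$\liminf e_n(\rho)\ge c\rho^{p+1}-C\rho^{p+2}. \tag{A15}$$

*Step 6: the contradiction.* Pass to a further subsequence on which $A_n$ converges and $(\gamma_n,V_N)$ converges in law. Then $\hat h$ has a normal limit. By (A1), $G_n$ converges to a mixture of normal laws.

The covariance matrices involved are bounded below independently of $\rho$ and of the subsequence. So the difference $f$ of the two limit densities has second derivatives bounded by a fixed constant. Linear terms integrate to zero over a centered ball. With $v_p$ the volume of the unit ball, this gives
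$$\lim e_n(s)=f(0)v_ps^p+O(s^{p+2})\qquad(0<s<1).$$
Letting $s\to0$ in (A14) shows that $f(0)=0$. Taking $s=\rho$ and using (A15) then gives $c\rho^{p+1}\le C\rho^{p+2}$, which is false for small $\rho$. Hence $\lambda=0$, which is (D.2). ∎

### A.4. Verification of the Models and Examples

**Proof of Proposition 1.** The square root of the density of $P_t$ moves in $L^2$ with speed $\sqrt{\varphi(t)}/2$. Hence
$$\bar H(t,s)\le\min\Big\{1,\ s^2\sup_{|u|\le s}\varphi(t+u)\Big\}.$$
This proves (L.1) on compact sets of $t$. It also proves (L.1) when $\varphi\asymp1$, and for the cauchit link, where $\varphi\asymp\langle t\rangle^{-3}$.

In the other models, $\varphi(t+u)\le C\varphi(t)$ for $|u|\le d(t)$, with $d$ as in the table.

| Model | Order of $\varphi(t)$ | $d(t)$ |
|---|---|---|
| Logit | $e^{-\lvert t\rvert}$ | $1$ |
| Poisson | $e^t$ | $1$ |
| Negative binomial | $\min(1,e^t)$ | $1$ |
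| Probit | $\langle t\rangle e^{-t^2/2}$ | $1/\langle t\rangle$ |
| Complementary log-log | $e^t$ for $t\le0$; $e^{2t-e^t}$ for $t>0$ | $\min(1,e^{-t})$ |

This handles $s\le d(t)$. For the two count models with $t\ge0$ and $s>1$, we have $\bar H\le1\le C\varphi(t)s^2$. In every other tail,
$$\kappa(t)=\langle t\rangle^3d(t)^{-1}\sup_{|u|\le\langle t\rangle/2}\varphi(t+u)\to0,$$
and $\bar H(t,s)\le\kappa(t)(s/\langle t\rangle)^3$ for $d(t)<s\le\langle t\rangle/2$.

Condition (L.2) is vacuous if $\inf\varphi>0$. In the discrete models, each tail on which $\varphi\to0$ has a value $y_0$ with $P_t(y_0)\to1$ and $P_{-t}(y_0)\to0$. Then
$$0\ge\inf_s\Delta(y_0,t,s)\ge\log P_t(y_0)\to0,\qquad\Delta(y_0,t,-2t)=\log\frac{P_t(y_0)}{P_{-t}(y_0)}\to\infty.\qquad∎$$

**Proof of Example 1.** Here $R(\delta)=E\log\cosh(\|\delta\|T/2)$ with $T\sim t_\alpha$. The density of $T$ is asymptotic to $c|x|^{-\alpha-1}$. A change of variables gives the following behavior near zero.

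- For $1<\alpha<2$: $R(\delta)\sim c\|\delta\|^\alpha$, so $R^*(z)\sim c'\|z\|^{\alpha/(\alpha-1)}$.
- For $\alpha=2$: $R(\delta)\sim c\|\delta\|^2\log(1/\|\delta\|)$, so $R^*(z)\sim c'\|z\|^2/\log(1/\|z\|)$.

Since $F\le\|X\|$, the expectation in (1) is $O(n^{\alpha/2}N^{1-\alpha})$ in the first case and $O(nN^{-1}\log N)$ in the second. Theorems 1 and 2 give (a), (b) and the sufficiency in (c).

For necessity in (c), suppose that $n\ge cN^{2-2/\alpha}$ along a subsequence. Put $k=1/(\alpha-1)>1$. Convexity gives $|R'(\delta)|\ge c|\delta|^{\alpha-1}$ near zero. So on the event $\sqrt n|R'(\hat\beta_n)|\le\varepsilon$ we have $|\hat\beta_n|\le C(\varepsilon/\sqrt n)^k$. By (A3) and $L_N''\le P_NX^2$, on this event
$$|G_n|=\sqrt n\,|L_N'(\hat\beta_n)-L_N'(0)|+o_P(1)\le C\varepsilon^kN^{-2/\alpha}\sum_iX_i^2+o_P(1).$$
By (A1), the event has probability at most
$$CNE\min\{1,\varepsilon^kN^{-2/\alpha}X^2\}+o(1)\le C\varepsilon^{k\alpha/2}+o(1).$$
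Since $k\alpha/2>1$, this contradicts (2) for small $\varepsilon$. ∎

**Proof of Example 2.** (a) After a linear change, $X$ is spherical. Then $|\eta|/\|X\|$ is independent of $\|X\|$, and $P(|\eta|/\|X\|\le x)\asymp x$ for $0<x\le1$. For $\alpha>1$,
$$E(\|X\|^2/\langle\eta\rangle)\le CE\{\|X\|\log(2+\|X\|)\}<\infty.$$
This gives (D.1), because $\varphi(t)\le C/\langle t\rangle$. It also gives $EU^2<\infty$, and hence (D.2). For $\alpha\le1$, (D.2) fails because
$$P(U>u)\ge P\{\|X\|>2u,\ |\eta|/\|X\|<1/(2u)\}\ge cu^{-\alpha-1}.$$

(b) For each $j\ge1$, the conditional moment $E(|\partial_t\ell(Y,\eta)|^j\mid X)$ decays at least exponentially in $|\eta|$, while $\|X\|$ grows at most polynomially in $|\eta|$. So $g$ has all moments, and (D.1) holds. The claim follows from $U\asymp(1+|T|)^{d-k}$. ∎

**Proof of Example 3.** Write $s=h^TX/\sqrt n$. For the logistic loss, $D_h\le|s|$ always, and $D_h\le Cs^2e^{-|\eta|/2}$ when $|s|\le\langle\eta\rangle/2$.

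(a) These two bounds give $nD_h\le C\|h\|^2\|X\|^2/\langle\eta\rangle$. So the mean of the quantity in (5) tends to zero. The matrix $J$ is finite as in Example 2(a).

(b) The uniform case follows from Theorem 4 and Example 2(b). For $\pi_i\propto\|X_i\|$, the hypotheses of Theorem 5 hold, and $w_i\asymp T_i^2$ uniformly in $i$ with probability tending to one.

Fix $h$. For small enough $c_h$, the indices with $T_i\le c_h\sqrt n$ have $|s|\le\langle\eta\rangle/2$. Their contribution to (5) has mean at most $CE(T^4e^{-T/2};\|X\|>K_n)\to0$. If $N=o(n^{\alpha/2})$, there are no other indices with probability tending to one. So (5) holds.

Conversely, suppose that $N\ge cn^{\alpha/2}$ along a subsequence. Take $h=(0,0,-1)^T$ and $K_n=n$. Each index with $T_i\ge2\sqrt n$ has $s\le-2T_i$, so $D_h(Z_i)\ge T_i\tanh(T_i/2)\ge\sqrt n$. The number of such indices is binomial with mean $N(4n)^{-\alpha/2}$, which is bounded away from zero. By the Paley–Zygmund inequality, it exceeds half its mean with probability bounded away from zero. Since $w_i\asymp T_i^2$, the quantity in (5) is then at least $cn^{(3-\alpha)/2}\ge c$. Thus (5) fails, and so does (3). ∎
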